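# Resubstitution Bounds for Condensed Nearest Neighbor Rules with Wasserstein Distances on a Lattice

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Nearest neighbor rules with $k\ge2$ freely chosen prototypes are studied for histograms on a regular lattice with $d$ bins and fixed dimension $q\ge2$. Histograms are compared by the exact Wasserstein distance of a fixed order $p\ge1$. For large $d$, we bound the sample size at which resubstitution becomes reliable for all distributions and all ways of choosing the prototypes. Its order is $dk\log(dk)$ if $p$ is an even integer, and at least $kd^{1+1/(4q)}$ for every other real $p$. For the earth mover's distance ($p=1$) on square images it is at least $kd^{4/3-\delta}$, for any $\delta>0$. If $q\ge9$ and $k\le d$, it is exactly $kd^{1+2/q}\log d$ for every rational $p$ that is not an even integer, and for all but countably many real $p$.**

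## I. Introduction

Let $(X,\theta),(X_1,\theta_1),\dots,(X_n,\theta_n)$ be independent and identically distributed pairs, each consisting of an observation and one of $M\ge2$ labels. We allow $M$ to be countably infinite. The last $n$ pairs form the sample $D_n$. A rule $g$ built from the sample has conditional probability of error
$$L_n=P\{g(X,D_n)\ne\theta\mid D_n\},$$
and its resubstitution estimate is
$$\hat L_n=\frac1n\sum_{i=1}^n I_{\{g(X_i,D_n)\ne\theta_i\}}.$$

A condensed nearest neighbor rule computes at most $k$ labeled prototypes from $D_n$ and gives $X$ the label of the closest one. For Euclidean distance in $\mathbb R^d$, Devroye and Wagner [1] obtained
$$P\{|\hat L_n-L_n|\ge\epsilon\}\le4(4n)^{dk(k-1)}e^{-n\epsilon^2/8},\tag{1}$$
however the prototypes are computed. Thus, for fixed $k$, a sample size nearly linear in $d$ suffices. Building on [2] and [3], Anthony [4] showed that the Vapnik–Chervonenkis (VC) dimension of the two-class Euclidean rules has order $dk\log k$ for $d\ge4$ and $k\ge3$.

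When the $d$ coordinates are the pixels of an image or the bins of a histogram, it is common to use a transport distance instead [5]. The rule still has $dk$ real parameters, and one may ask whether a bound like (1) survives. We show that

1) it does for the Wasserstein distances of even integer order;
2) for every other order, the required sample size grows by a power of $d$, already with two prototypes;
3) this power can be determined exactly, for most orders, on lattices of dimension six or more.

Earlier work on discrimination with transport distances includes the margin bounds of Gottlieb, Kontorovich, and Krauthgamer [6] and the consistency results of Ponnoprat [7]. It is also known that the balls of a suitably constructed norm can have infinite VC dimension; see Bhusal *et al.* [8]. Here neither the distance nor the bin positions are ours to construct, and only the masses vary. We know of no earlier lower bound for this setting that exceeds $d$ by a power of $d$.

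## II. Results

Fix an integer $q\ge2$ and a real $p\ge1$. The *bins* are the $d=s^q$ points of $\{1,\dots,s\}^q$, and a *histogram* is a probability vector on the bins. Put
$$T(x,y)=\min_\pi\sum_{u,v}\pi(u,v)\|u-v\|^p,$$
where $\|\cdot\|$ is Euclidean length and $\pi$ ranges over the nonnegative arrays with marginals $x$ and $y$. The Wasserstein distance is $T^{1/p}$. For $p=1$ it is the earth mover's distance.

The observation $X$ is a histogram. The prototypes $Y_1,\dots,Y_K$, $K\le k$, are histograms which, like their labels, may be any measurable functions of $D_n$. The rule uses the label of the first $Y_j$ that minimizes $T(X,Y_j)$. Define
$$\Delta_n=\sup E|\hat L_n-L_n|,\qquad \psi_n(v)=\min\{1,\sqrt{v/n}\},$$
where the supremum is over all distributions and all such rules.

Throughout, $k\ge2$, $n\ge1$, and $s\ge s_0$. The positive constants $c,C,s_0$ depend only on $p$, $q$, and, where it occurs, $\delta$. Their values may change from line to line. The proofs are in Section IV.

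*Theorem 1:* Let $\rho=1$ if $p$ is an even integer, and $\rho=s^2$ otherwise. For every distribution, every rule, and $\epsilon>0$,
$$P\{|\hat L_n-L_n|\ge\epsilon\}\le4(dkn)^{C\rho dk}e^{-n\epsilon^2/8}.\tag{2}$$
Moreover,
$$\Delta_n\le C\psi_n(\rho\,dk\log(dk)).\tag{3}$$

For even orders, (3) cannot be improved.

*Theorem 2:* For every $p\ge1$,
$$\Delta_n\ge\tfrac14\psi_n(c\,dk\log(dk)).$$

Our main results concern the factor $\rho$. Call $p$ *regular* if it is rational and not an even integer, or if the numbers $1,2^{p/2},3^{p/2},\dots$ are linearly independent over the rationals. Any one nontrivial rational relation among these numbers holds for only finitely many $p$. Hence all but countably many $p$ are regular.

*Theorem 3:* Let $p$ be regular and $\delta>0$. Then $\Delta_n\ge\frac14\psi_n(cR\,dk)$, where one may take
$$R=\begin{cases}s^{2/3-\delta},&q\ge2,\\ s,&q\ge3,\\ s^{2-\delta},&q\ge6,\\ s^2\log s,&q\ge9.\end{cases}$$

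For $k\le d$, Theorems 1 and 3 agree in the exponent $1+2/q$ of $d$ when $q\ge6$. They agree up to a constant factor when $q\ge9$. The last theorem shows that no order other than an even integer escapes a polynomial loss.

*Theorem 4:* If $p\ge1$ is any real number that is not an even integer, then
$$\Delta_n\ge\tfrac14\psi_n(c\,s^{1/4}dk).$$

## III. Discussion

The earth mover's distance is induced by a norm, so the rule of [1] can be used with it unchanged. On square images, Theorem 3 gives a two-prototype rule with $E|\hat L_n-L_n|\ge1/4$ whenever $n\le cd^{4/3-\delta}$. Inequality (1) is therefore false for this norm, even if the exponent of $4n$ is multiplied by any power of $\log d$. On the same images, $p=2$ requires only on the order of $d\log d$ observations.

The cause is arithmetic. For even $p$ the costs $\|u-v\|^p$ are integers of moderate size, and their signed sums occupy only $O(\log d)$ dyadic scales. For other $p$ we find a power of $d$ such scales. Each scale lets the distance read one more bit from each of $cd$ coordinates of a prototype.

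The examples accordingly have very small margins, and exact distances are essential. If each cost is rounded to a multiple of $d^{-A}$, with $A$ fixed, the proof of Theorem 1 gives (2) and (3) with $\rho=1$ for every $p$, with $C$ now depending on $A$ as well. The bounds with $\rho=1$ also hold when the cost is city-block distance.

Requiring the prototypes to be sample points does not help asymptotically. For fixed $s$ and $k$, each example uses finitely many labeled prototypes. Add them to the distribution as equal atoms of total mass $n^{-3/4}$. With probability tending to one they all occur in the sample, and they contribute only $o(n^{-1/2})$ to the expected deviation. For $n$ large enough in terms of $s$ and $k$, the lower bounds then hold with $1/5$ in place of $1/4$.

Theorems 2–4 are proved as lower bounds on VC dimension. They therefore also limit how quickly any learning method can approach the error of the best $k$-prototype rule [9, Ch. 14].

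We have not determined the exponent for $2\le q\le5$, or for any noninteger orders that fail to be regular. For the earth mover's distance on square images it lies between $4/3$ and $2$.

## IV. Proofs

We use two standard upper bounds. If a class of events picks out at most $S(N)$ subsets from any $N$ points, then the largest deviation of empirical from true probability is at least $\epsilon$ with probability at most $4S(2n)e^{-n\epsilon^2/8}$ [10]. If the class has VC dimension at most $v$, $v\ge1$, the expectation of this largest deviation is at most $C\sqrt{v/n}$ [11, Chs. 3 and 4].

For the lower bounds, call a set *shattered* if each assignment of the labels 1 and 2 to it is produced by at most $k$ prototypes. If $V$ histograms are shattered, then
$$\Delta_n\ge\tfrac14\psi_n(V).\tag{4}$$
To see this, let $X$ be uniform on $v=\min(V,n)$ of them and let $\theta$ be an independent fair coin. Choose prototypes that give the majority label at each point. Then $L_n=1/2$ and $L_n-\hat L_n=(2n)^{-1}\sum_{j=1}^v|U_j|$, where $U_j$ is the difference of the two label counts at the $j$th point. With $\lambda=n/v\ge1$, we have $EU_j^2=\lambda$ and $EU_j^4\le\lambda+3\lambda^2\le4\lambda^2$. Hölder's inequality gives $E|U_j|\ge\sqrt\lambda/2$, and (4) follows.

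### Proof of Theorem 1

We count regions in parameter space, as in [12]. By linear programming duality,
$$T(x,y)=\max_{(f,h)}\{f\cdot x+h\cdot y\}.$$
The maximum is over the vertices of the polyhedron $f_u+h_v\le\|u-v\|^p$, with one coordinate of $f$ fixed at zero. At a vertex, the tight constraints connect all $2d$ variables. Each $h_v$ is therefore a signed sum of at most $2d$ costs.

Fix histograms $x_1,\dots,x_N$. For each $y$ and $i$, let $A_i$ be the affine function of $y$ that attains $T(x_i,y)$ and has the lexicographically largest slope $h_i$. Call $(A_1,\dots,A_N)$ the *type* of $y$.

The type is determined by $\sum_i h_i$. Indeed, suppose $y$ and $y'$ give the same sum. Then $\sum_i(A_i-A_i')$ is constant. Its terms are nonnegative at $y$ and nonpositive at $y'$, so they all vanish at both points. The lexicographic choice now forces $A_i=A_i'$.

Each coordinate of $\sum_i h_i$ is an integer combination of the numbers $j^{p/2}$, $1\le j\le qs^2$, with coefficients bounded by $2dN$ in absolute value. For even $p$ it is an integer of absolute value at most $2dN(qs^2)^{p/2}$. In either case there are at most $(dN)^{C\rho d}$ types.

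By repeating prototypes we may assume that there are exactly $k$. Once their types are fixed, the differences $T(x_i,Y_j)-T(x_i,Y_l)$ are at most $Nk^2$ affine functions of $dk$ variables. They have at most $(2Nk^2+1)^{dk}$ sign patterns, zeros included. Each prototype label equals one of the at most $N$ labels of the points, or none of them, which gives at most $(N+1)^k$ cases. Hence the error events satisfy
$$S(N)\le(dkN)^{C\rho dk}.$$
This proves (2). Since $\rho\le d$, the VC dimension is at most $C\rho dk\log(dk)$, which proves (3).

### Proof of Theorem 2

Choose $\lfloor d/2\rfloor$ disjoint pairs of neighboring bins. For a small vector $z$, change the uniform histogram by $+z_i$ and $-z_i$ on the $i$th pair. The transport cost between two such histograms is $\|z-z'\|_1$: this much mass must move, and it can all move distance one. After scaling, it is enough to shatter sets in $\mathbb R^{\lfloor d/2\rfloor}$ with the norm $\|\cdot\|_1$.

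We use dyadic rectangles, following Pach and Tardos [13] and Kupavskii, Mustafa, and Pach [14]. Let $P=2^b$, and identify $\{1,\dots,P\}$ with the binary words of length $b$ in lexicographic order. For words $u,v$ of total length $b-1$, let $I$ and $J$ be the intervals of words beginning with $u0$ and $v1$, respectively. This gives $bP/2$ rectangles $I\times J$.

Given bits $\sigma(u,v)$, define $\pi(w)=y$ recursively by
$$y_j=w_{b-j+1}+\sigma(w_1\cdots w_{b-j},\,y_1\cdots y_{j-1})\pmod2.$$
The prefix $u0$ can be completed, one letter at a time, to a word $w$ for which $y$ begins with $v$. For any such $w$, the next letter of $y$ is $\sigma(u,v)$. Thus the graph of $\pi$ meets exactly the rectangles with $\sigma(u,v)=1$.

First work in dimension $2P+1$. Let prototype $A$ have coordinate pairs $(\pi(l)-\frac12,\pi(l)+\frac12)$, $1\le l\le P$, and last coordinate 1. Let $B$ have each pair reversed and last coordinate 0. Represent $I\times J$ by the point $x$ whose $l$th pair is $(\min J-\frac12,\max J+\frac12)$ for $l\in I$ and $(\frac12,\frac12)$ otherwise, with last coordinate 0. Then
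$$\|x-A\|_1-\|x-B\|_1=1-2\,\#\{l\in I:\pi(l)\in J\}.$$
So two prototypes shatter $bP/2$ points. Taking $P$ of order $d$ and using $\lfloor k/2\rfloor$ distant translates, we shatter $cdk\log d$ points.

Next let $k\ge3$ and work in dimension $4G+1$, with a lifting like that in [3]. Take $G$ maps $\pi_1,\dots,\pi_G$ as above. Prototype $A_l$, $1\le l\le P$, has blocks $(l,-l,\pi_i(l),-\pi_i(l))$, $1\le i\le G$, and last coordinate $4GP-1$. These prototypes have label 1, and $B=(-P,\dots,-P,0)$ has label 2.

For each rectangle and each $i$, let $x$ have $i$th block $(\max I,-\min I,\max J,-\min J)$, all other blocks $(P,P,P,P)$, and last coordinate 0. Then
$$\|x-A_l\|_1-\|x-B\|_1=2\sum_{j\le4G}(A_{lj}-x_j)^+-1.$$
This is negative if $(l,\pi_i(l))\in I\times J$ and positive otherwise. Taking $G$ of order $d$ and $P\le k-1$ of order $k$, we shatter $cdk\log k$ points. Apply (4) to the larger of the two sets.

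### A Construction for Theorems 3 and 4

A *network* is a directed graph with nonnegative arc costs and no capacity limits. An arc of cost zero is *free*. Write $\Psi(z)$ for the least cost of a nonnegative flow whose outflow minus inflow at each node is given by the *supply vector* $z$. We first shatter supply vectors, using $\Psi(x-y)$ as the distance from a point $x$ to a prototype $y$. We then copy the network into the lattice.

Let $r\ge1$, and let $\gamma_0,\dots,\gamma_r$ be positive with $\gamma_j\ge2\gamma_{j+1}$. The network $\mathcal G$ has nodes $o_1,\dots,o_m$ and $a_j,b_j$, $0\le j\le r+1$, where $a_{r+1}=b_{r+1}$. For $0\le j\le r$, *ring $j$* consists of the arcs
$$a_{j+1}\to a_j,\quad a_{j+1}\to b_j\quad(\text{cost }\gamma_j),\qquad a_j\to b_{j+1},\quad b_j\to b_{j+1}\quad(\text{free}).$$
There are also free arcs $b_0\to o_i\to a_0$.

The rings are a variant of Zadeh's networks, whose costs have exponentially many breakpoints [15]. Selecting a parameter and then extracting its bits is an idea from neural network theory [16].

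*Lemma 1:* On two disjoint copies of $\mathcal G$, there are $mr\lfloor k/2\rfloor$ supply vectors that are shattered. All points and prototypes used sum to zero on each copy.

*Proof:* On one copy, give supply $z_i$ to $o_i$ and $-\sum_i z_i$ to $b_0$. For $1\le j\le r$, give $\kappa_j$ to $a_j$ and $-\kappa_j$ to $b_j$. We claim that
$$\Psi=\sum_{j=0}^r\gamma_j|\tau_j|,\qquad\tau_0=\sum_i z_i^+,\qquad\tau_j=\kappa_j-|\tau_{j-1}|.\tag{5}$$

Let $\Psi_j(\tau)$ be the least cost in rings $j,\dots,r$ when $a_j$ and $b_j$ have net supplies $\tau$ and $-\tau$. Put $\Psi_{r+1}=0$ and $\kappa_{r+1}=0$. The two costly arcs of ring $j$ carry some total flow $f$, and its free arcs carry the same total. Conservation at $a_j$ and $b_j$ is possible exactly when $f\ge|\tau|$. Hence
$$\Psi_j(\tau)=\min_{f\ge|\tau|}\{\gamma_jf+\Psi_{j+1}(\kappa_{j+1}-f)\}.$$
By downward induction, $\Psi_{j+1}$ has Lipschitz constant at most $\gamma_{j+1}+\dots+\gamma_r<\gamma_j$. The minimum is thus at $f=|\tau|$, and $\Psi_j$ increases with $|\tau|$. The nodes $o_i$ can deliver to $a_0$ exactly the totals $\tau\ge\sum_i z_i^+$, leaving net supply $-\tau$ at $b_0$. This proves (5).

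Let $x_i$ have $z_i=0$, $z_l=-1$ for $l\ne i$, and $\kappa_j=2^{-j}$. For $\alpha\in(0,1)^m$, let $y(\alpha)$ have $z=-\alpha$ and $\kappa=0$. At $x_i-y(\alpha)$ we have $\tau_0=\alpha_i$.

Given signs $\sigma_{ij}$, $1\le j\le r$, put $\sigma_{i0}=1$ and define
$$\tau_r=\sigma_{ir}2^{-r-1},\qquad\tau_{j-1}=\sigma_{i,j-1}(2^{-j}-\tau_j).$$
Inductively $0<|\tau_j|<2^{-j}$. Choosing $\alpha_i=\tau_0$ for each $i$ gives a single $y=y(\alpha)$ for which $\tau_j$ has sign $\sigma_{ij}$ at $x_i-y$. There,
$$\partial\Psi/\partial\kappa_j=\sigma_{ij}(\gamma_j\pm\gamma_{j+1}\pm\dots\pm\gamma_r)$$
has sign $\sigma_{ij}$. Construct $y'$ in the same way for the signs $-\sigma_{ij}$, $1\le j\le r$.

Let $e_j$ be the direction of $\kappa_j$. On two copies, use the points $(x_i+he_j,x_i)$ and the prototypes $(y,y')$ and $(y',y)$. The distance to the first prototype minus the distance to the second is
$$[\Psi(x_i+he_j-y)-\Psi(x_i-y)]-[\Psi(x_i+he_j-y')-\Psi(x_i-y')].$$
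This has sign $\sigma_{ij}$ for small $h>0$, and one $h$ serves for all of the finitely many sign arrays. Two prototypes therefore shatter $mr$ points.

By (5), $\Psi\to\infty$ when $|\kappa_1|\to\infty$ with $z$ bounded. Taking $\lfloor k/2\rfloor$ distant translates in the direction $e_1$ finishes the proof. ∎

The next lemma adapts the classical reduction of minimum cost flow to transportation [17].

*Lemma 2:* Suppose the $N$ nodes of a network are distinct bins and its arc costs are at most $\Gamma$. Assign a number $\phi(w)$ to each node and a bin $Q_e$ to each arc. For an arc $e$ from $u$ to $v$, put
$$\bar c(w,e)=\|w-Q_e\|^p-\|v-Q_e\|^p-\phi(w)+\phi(v).$$
Assume that

a) $\bar c(u,e)$ is the cost of $e$, and $\bar c(w,e)>N\Gamma$ for every node $w\ne u,v$;

b) certain nodes, the *terminals*, have $\phi=0$ and a free loop whose assigned bin is the node itself.

Take finitely many points $x$ and prototypes $y$ that are supported on the terminals, sum to zero, and have $\Psi(x-y)<\infty$. Then there are histograms $\tilde x,\tilde y$ and constants $\lambda>0,\lambda'$ such that, for all pairs,
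$$T(\tilde x,\tilde y)=\lambda\Psi(x-y)+\lambda'.$$

*Proof:* Let $H$ be large. Give $\tilde x$ mass $x_v+H\,\mathrm{indeg}(v)$ at each node $v$. Give $\tilde y$ mass $H$ at $Q_e$ for each arc $e$, with an additional $y_v$ for the loop at each terminal $v$. All these measures are nonnegative and have the same total mass, by which we divide at the end.

Regard the arcs as separate destinations, even when their bins coincide. This does not change the optimal cost. By b), replacing the transport costs by $\bar c$ changes the cost of every plan by the same constant, which is independent of $x$ and $y$.

Call $(w,e)$ *allowed* if $w$ is an end of $e$. In a plan that uses only allowed pairs, let $f_e$ be the mass that a nonloop arc receives from its tail. It receives $H-f_e$ from its head. The marginal constraints say exactly that $f$ is a flow with supply $x-y$ and $0\le f_e\le H$. The $\bar c$-cost of the plan is the cost of this flow, so for large $H$ its minimum is $\Psi(x-y)$.

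Suppose a plan uses a pair that is not allowed. Decompose the change from this plan to an allowed plan into simple alternating cycles, each agreeing in sign with the change. One cycle decreases the mass on that pair. It increases the mass on at most $N$ pairs, all allowed and of cost at most $\Gamma$. Since $\bar c\ge0$, condition a) shows that this cycle lowers the cost. Such a plan is not optimal. ∎

It remains to produce the costs $\gamma_j$ from lattice distances. Let $Z\subset\{1,\dots,s\}$ consist of at least $cs$ even numbers. The points of $Z^q$ are *sites*. Two sites are adjacent if they differ in only one coordinate and take consecutive values of $Z$ there. A *layer* is the set of sites with a given last coordinate.

A *sheet* is a copy of the grid graph $\{-2\ell,\dots,2\ell\}^2$ in the graph of sites. We require its corners $(\pm2\ell,-2\ell)$ to lie in the lowest layer that it meets, with at least $cs$ layers beneath.

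Let $t_1,\dots,t_\ell$ be positive numbers with maximum $t$; repetitions are permitted. We call them *available* if, for some such $Z$ and sheet, the following holds. For each $i$ and each ordered pair $u,v$ of neighboring interior vertices of the sheet, there is a bin $Q$ with
$$\|u-Q\|^p-\|v-Q\|^p=t_i,\qquad\|w-Q\|^p\ge\|u-Q\|^p+4t\quad\text{for all sites }w\ne u,v.\tag{6}$$

*Lemma 3:* If available numbers have at least $2^J$ distinct subset sums, then at least $cdk(J-C\log s)$ histograms are shattered on the lattice of side $(q+2)s$.

The enlarged side affects only the constants in Theorems 3 and 4.

*Proof:* *Costs.* Record the diameter of the set of subset sums. Bisect the interval that it spans, keep a half containing at least half of the sums, and repeat. This gives at least $\lfloor J\rfloor$ positive diameters, each at most half of the preceding one. Each is a combination of the $t_i$ with coefficients $0,\pm1$.

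The first diameter is at most $\ell t$, and $\ell,t\le s^C$. Discarding the first $C\log s$ diameters leaves $\gamma_0,\dots,\gamma_r$ with
$$J-C\log s\le r<\ell,\qquad\gamma_j\ge2\gamma_{j+1},\qquad\gamma_0\le\min\{t,s^{-q-2}\}.\tag{7}$$
We may assume $r\ge1$, since otherwise the assertion is empty after increasing $C$.

*Layout.* We represent the nodes of $\mathcal G$ by disjoint connected sets of sites, and its arcs by paths. Draw ring $j$ on the square with corners $(\pm(2\ell-1-j),\pm(2\ell-1-j))$ in the sheet. For even $j$, assign its right and left midpoints to $a_j,b_j$, and its top and bottom midpoints to $a_{j+1},b_{j+1}$. For odd $j$, exchange the two axes. The four quarters of the square represent the four arcs of the ring, and each has at least $\ell$ edges.

For $1\le j\le r$, the two sites assigned to $a_j$ are adjacent, as are those assigned to $b_j$. Join $a_{r+1}$ to $b_{r+1}$ by a straight path through the center. Extend $a_0$ and $b_0$ one step outward, and then along the boundary to the corners $(\pm2\ell,-2\ell)$.

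Now index the sites by $z\in\{1,\dots,|Z|\}^q$, and let those corners lie in layer $h+1$. They differ in some coordinate $i<q$. By symmetry, suppose that the corner of $b_0$ has the smaller value. In layer $h$, assign to $b_0$ the sites with $z_i$ at most this value, and assign the rest to $a_0$.

Below layer $h$, assign the sites with $z_i=1$ to $b_0$ and those with $z_i=|Z|$ to $a_0$. Of the remaining sites there, assign those with $z_q\equiv0\pmod4$ to $b_0$ and those with $z_q\equiv2\pmod4$ to $a_0$. Both sets are connected. Every site with $1<z_i<|Z|$ and $z_q$ odd, $1<z_q<h-1$, is adjacent to both. These sites are the nodes $o_1,\dots,o_m$, so $m\ge cd$.

Within each set, join adjacent sites by free arcs in both directions. Make one site of the set a terminal and give it a loop. Direct each path like the arc that it represents, and put the whole cost on its last edge. For supplies at the terminals, this network has the same function $\Psi$ as $\mathcal G$. Obtain the second copy by translating through $(q+1)s$ in the first coordinate.

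*Bins and potentials.* Consider a path of cost $\gamma_j$, and write $\gamma_j$ as a sum of at most $\ell$ terms $\pm t_i$. Order the terms so that all partial sums lie in $[0,2t]$. To do so, take a positive term when the current sum is below $t$ and a negative term otherwise. When the desired sign runs out, the sums move monotonically to $\gamma_j\in(0,t]$.

Assign these terms, in order, to the final edges of the path. For such an edge $u\to v$, use (6) to choose $Q_e$ so that $\|u-Q_e\|^p-\|v-Q_e\|^p$ is its term, exchanging $u$ and $v$ in (6) for a negative term. At each interior site of the path, let $\phi$ be minus the sum of the preceding terms. Put $\phi=0$ everywhere else. For every other arc, loops included, let $Q_e$ be its midpoint. This is a bin because $Z$ consists of even numbers.

By telescoping, $\bar c(u,e)$ is the cost of $e$ for every arc $e$ from $u$ to $v$. For a node $w\ne u,v$, put
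$$D=\|w-Q_e\|^p-\|v-Q_e\|^p.$$
If $Q_e$ is a midpoint, then $D>0$ and $\phi(v)=0$. Otherwise $D\ge4t$ and $\phi(v)\ge-2t$. These inequalities also hold for $w$ in the other copy, since such a $w$ is farther from $Q_e$ than any site in the copy containing $e$. As $\phi(w)\le0$, we always have $\bar c(w,e)\ge D/2$.

Squared distances are integers at most $Cs^2$, and $p\ge1$. Thus $D>0$ implies $D\ge c/s$. There are at most $2s^q$ nodes, so (7) gives condition a) of Lemma 2 for large $s$. Lemmas 1 and 2 complete the proof. ∎

### Proof of Theorem 3

By Lemma 3 and (4), it suffices to find available numbers with at least $2^{cR}$ subset sums. Rationally independent numbers have distinct subset sums, and the next lemma supplies them.

*Lemma 4:* Let $p$ be regular. Consider numbers $\mu^{p/2}-\nu^{p/2}$ with integers $1\le\nu<\mu\le B$. If $\mu$ takes $N$ distinct values, at least $N^2/(8B)$ of these numbers are rationally independent. If $\mu$ takes $N$ distinct square-free values, at least $N/2$ are.

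*Proof:* First let $p/2=a/b$ in lowest terms, so that $b\ge2$. Group the positive integers into classes according to their $b$th-power-free part. Besicovitch's theorem [18] says that the positive $b$th roots of distinct $b$th-power-free positive integers are rationally independent. Since $a$ and $b$ are coprime, each $\mu^{p/2}$ is a rational multiple of a basis element belonging to the class of $\mu$, and different classes have independent basis elements.

The class with power-free part $j$ has at most $\sqrt{B/j}$ members up to $B$. Any $h$ classes thus have at most $2\sqrt{Bh}$ such members. The values of $\mu$ therefore meet at least $N^2/(4B)$ classes, and $N$ square-free values meet $N$ classes. For the other regular $p$, use singleton classes, and the same counts hold.

Each given difference has at most two nonzero coordinates in this basis, and its coordinate at the class of $\mu$ is nonzero. A maximal independent subfamily must involve every class met by $\mu$. Its size is therefore at least half the number of these classes. ∎

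We shall also use the standard fact that a positive integer up to $B$ has $O(B^\epsilon)$ representations as a sum of two squares, for each $\epsilon>0$.

*The case $q\ge2$.* Let $N=\lfloor s/4\rfloor$, and let $\Lambda$ be even with $(4\ell+1)\Lambda\le s/2$. Put
$$Z=\{2,4,\dots,2N\}\cup\{2N+j\Lambda:1\le j\le4\ell+1\}.$$
On the sheet, the first and last coordinates range over the second of these sets, and any other coordinates are maximal.

For an interior edge $u,v$, let $e$ be the unit vector from $u$ to $v$, and let $e'$ be a perpendicular coordinate vector in the sheet. Take $Q=u+xe+ye'$ with integers
$$\Lambda/2<x\le(\tfrac12+\eta)\Lambda,\qquad0\le y\le\eta\Lambda.$$
The difference in (6) is
$$(x^2+y^2)^{p/2}-((\Lambda-x)^2+y^2)^{p/2},\tag{8}$$
which is positive and at most $C\eta\Lambda^p$. The distance from $Q$ to $u$ is at most $(\frac12+2\eta)\Lambda$. Its distance to every site other than $u,v$ is at least $(\sqrt5/2-2\eta)\Lambda$. Hence, for a sufficiently small fixed $\eta\le1/8$, any $\ell$ of the numbers (8) are available.

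Here $x^2+y^2\le\Lambda^2$ takes at least $c\Lambda^{2-\delta}$ values. Lemma 4 gives $\ell$ independent numbers with $c\Lambda^{2-2\delta}\le\ell\le\Lambda^2$. Taking $\Lambda$ to be a small multiple of $s^{1/3}$, rounded to an even integer, gives $J=\ell\ge cs^{2/3-\delta}$.

*The cases $q\ge3g$, $g=1,2,3$.* Now let $\Lambda$ be a large even constant, and put $N=\lfloor s/(2\Lambda)\rfloor$ and $Z=\{\Lambda,2\Lambda,\dots,N\Lambda\}$. Consider the face of $Z^q$ on which all coordinates after the first $2g$ are maximal. The graph $Z^g$ has a Hamiltonian path. The product of two such paths shows that this face contains a sheet whenever $4\ell+1\le N^g$.

Let $\omega$ be a nonnegative integer vector supported on the last $g$ coordinates, with $s/4\le\|\omega\|\le s/2$. For an edge $u,v$ with unit direction $e$, take the bin
$$Q=\tfrac12(u+v)+e+\omega.$$
Its squared distances from $u$ and $v$ are
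$$\mu=\|\omega\|^2+(\Lambda/2+1)^2,\qquad\nu=\mu-2\Lambda.$$
Since $\omega$ points outward from the face, its squared distance from any other site is at least $\nu+\Lambda^2$.

For large $s$, the numbers $\nu$, $\mu$, and $\nu+\Lambda^2$ lie in $[s^2/16,s^2]$. On this interval the derivative of $x^{p/2}$ varies by a factor of at most $A=16^{|p/2-1|}$. By the mean value theorem, (6) holds as soon as $\Lambda^2-2\Lambda\ge8A\Lambda$. Fix such a $\Lambda$. Any list of at most $cs^g$ of the differences $\mu^{p/2}-\nu^{p/2}$ is then available.

For $g=1$ we use Estermann's theorem [19]: for a fixed positive integer $a$, the positive integers $w$ with $w^2+a$ square-free have a positive density. Thus $\mu$ takes at least $cs$ square-free values, and Lemma 4 gives $J\ge cs$.

For $g=2$, $\mu$ takes at least $cs^{2-\delta/2}$ values, and Lemma 4 gives $J\ge cs^{2-\delta}$.

For $g=3$, every positive integer congruent to 1 modulo 4 is a sum of three squares. Hence $\mu$ takes at least $cs^2$ values, and Lemma 4 gives on the order of $s^2$ independent differences. List each of them $\lfloor cs\rfloor$ times, with $c$ small enough that the list is available. Different choices of multiplicities give different subset sums, so $J\ge cs^2\log s$. This proves the theorem.

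### Proof of Theorem 4

Odd integers are regular, so Theorem 3 covers them. Let $p$ be a noninteger. We use the numbers (8) with $y=0$, namely
$$t(x)=x^p-(\Lambda-x)^p,\qquad\Lambda/2<x\le(\tfrac12+\eta)\Lambda,\quad x\text{ an integer}.$$
There are at most $\Lambda$ of them, so they are available with $\Lambda$ of order $s^{1/2}$. It suffices to show that they have at least $2^{c\sqrt\Lambda}$ subset sums. In place of independence we count zeros, in the spirit of Borwein, Erdélyi, and Kós [20].

*Lemma 5:* Let $h=\lfloor\eta\Lambda/2\rfloor$. For large $\Lambda$ and every nonzero $\sigma\in\{0,\pm1\}^h$, the function
$$F(x)=\sum_{i=1}^h\sigma_i\,t(x+i)$$
has at most $C\sqrt\Lambda$ real zeros in $[\Lambda/2,\Lambda/2+h]$.

*Proof:* Put $b=\lceil p\rceil+2$ and $\beta=b-p\in(2,3)$. Let $i_0$ be the first index with $\sigma_{i_0}\ne0$, and substitute $x+i_0=\zeta^2$. Because $p$ is not an integer, the $b$th derivative of $F$ is a nonzero constant times
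$$H(\zeta)=\sum_{j=0}^{h-i_0}\sigma_{i_0+j}\left[(\zeta^2+j)^{-\beta}-(-1)^b(\Lambda-\zeta^2-j)^{-\beta}\right].$$

Let $U$ be the complex disk whose diameter is the real interval $[\frac12,0.9\sqrt\Lambda]$. On $U$ we have $\operatorname{Re}\zeta\ge1/2$. Hence $\zeta^2+j$ avoids the nonpositive real axis, and
$$|\zeta^2+j|=|\zeta+\mathrm i\sqrt j|\,|\zeta-\mathrm i\sqrt j|\ge1/4.$$
The points $\zeta^2+j$ have unit spacing on a line, so $\sum_j|\zeta^2+j|^{-\beta}\le C$. Since $h\le\Lambda/16$, we also have $\operatorname{Re}(\Lambda-\zeta^2-j)\ge\Lambda/10$. The second terms in $H$ therefore total $O(1/\Lambda)$. With principal branches, $H$ is analytic and bounded by $C$ on $U$, while
$$|H(1)|\ge1-\sum_{j\ge2}j^{-2}-O(1/\Lambda)\ge1/4.$$

The zeros to be counted have $0.7\sqrt\Lambda\le\zeta\le0.8\sqrt\Lambda$. Map $U$ affinely onto the unit disk. For large $\Lambda$, these zeros go to real points $z$ with $|z|\le0.8$, and 1 goes to a real point $z_0$ with $1-|z_0|\ge\Lambda^{-1/2}$. Thus
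$$\left|\frac{z_0-z}{1-zz_0}\right|^2=1-\frac{(1-z^2)(1-z_0^2)}{(1-zz_0)^2}\le1-\frac c{\sqrt\Lambda}.$$
If there are $N$ such zeros, dividing out their Blaschke factors and applying the maximum principle gives
$$1/4\le C(1-c/\sqrt\Lambda)^{N/2}.$$
Hence $N\le C\sqrt\Lambda$. By Rolle's theorem, $F$ has at most $N+b$ zeros in the stated interval. ∎

Choose an integer $N$ of order $\sqrt\Lambda$ that exceeds the bound in Lemma 5. For large $\Lambda$ we have $N\le h$. To each $I\subset\{1,\dots,h\}$ attach the vector
$$\Big(\sum_{i\in I}t(\Lambda/2+j+i)\Big)_{j=1}^{N}.$$
By Lemma 5, these $2^h$ vectors are distinct. Some coordinate therefore takes at least $2^{h/N}\ge2^{c\sqrt\Lambda}$ values, and each value is a subset sum of the available numbers. Lemma 3 applies with $J\ge cs^{1/4}$, and (4) completes the proof.
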